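# A Short Proof of Soundness and Completeness for Symbolic Execution Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Lin and Tzevelekos's soundness and completeness theorem for higher-order libraries in the language HOLi. The theorem says that three conditions are equivalent: some assertion-free client makes the library violate an assertion; the library's trace semantics reaches a violation; and its symbolic semantics reaches one under a satisfiable constraint. We make explicit a condition that the theorem needs, namely that the environment cannot pass undisclosed private methods. The proof is a cycle of three one-way simulations. It needs no composition of games, no bisimulation and no separate argument about fresh names. The client it constructs contains neither conditionals nor arithmetic.

## 1 Introduction

A library has to be checked before its clients are known, so an analysis must supply a stand-in for them. The stand-in should find every error that a client can cause, and no others. This is delicate when methods are values, since a client can keep a method it has received and hand it back at a bad moment. Consider the following library.

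```
global idle := 1;
public get = λ_. λ_. assert(!idle);
public run = λf. (idle := 0; f(); idle := 1)
```

A client that evaluates `run(get())` makes the library call its own closure while `idle` is 0, and the assertion fails.

Lin and Tzevelekos [5] take the stand-in to be the Opponent in a game of calls and returns. In their symbolic game, Opponent passes only fresh names, both for integers and for methods. It therefore cannot hand back the closure $chk$ returned by `get`. It can, however, pass a fresh name $a$, and call $chk$ when the library calls $a$:

$$\mathtt{call}(get,())\cdot\mathtt{ret}(get,chk)\cdot\mathtt{call}(run,a)\cdot\mathtt{call}(a,())\cdot\mathtt{call}(chk,()).$$

Their main result [5, Theorems 9 and 16] is that assertion-free clients, the concrete game and the symbolic game agree on whether a library can fail.

Their proof treats this as two equivalences. For the first, it gives clients a trace semantics, composes games in two ways, proves the compositions bisimilar using a tagged operational semantics, and builds a client that counts and checks moves. For the second, it proves that Opponent may be confined to fresh names, and that the confined game is bisimilar to the symbolic one.

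We prove three implications in a cycle instead.

- **From clients to the symbolic game.** The game follows a run of the linked program directly. A single substitution records the integer or method for which each of Opponent's names stands.
- **From the symbolic game to the concrete game.** We substitute a solution of the final constraint.
- **From the concrete game to clients.** Before each move, the client stores the rest of its plan as a closure. It never needs to find out where it is in the play.

The only auxiliary result is a routine lemma about two kinds of administrative step, and no result of [5] is assumed. We do not reprove the intermediate results that this route avoids, or the independent theorem of [5] that bounded games terminate.

## 2 The Library Language HOLi

The definitions in this section and the next are those of [5], with the conventions listed in Remark 3.

### 2.1 Syntax and operational semantics

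Method names $m,a$, reference names $r$ and variables $x,y,f$ carry their types, and there are infinitely many of each. References are global and not of product type. We let $i$ range over integers and $\oplus$ over an arbitrary set of binary operations on them.

$$
\begin{aligned}
\theta ::={}& \mathtt{unit}\mid\mathtt{int}\mid\theta\times\theta\mid\theta\to\theta\\
M ::={}& m\mid i\mid()\mid x\mid\lambda x.M\mid MM\mid r:=M\mid{!r}\mid M\oplus M\mid\langle M,M\rangle\mid\pi_jM\mid\mathtt{assert}(M)\\
&\mid\mathtt{if}\ M\ \mathtt{then}\ M\ \mathtt{else}\ M\mid\mathtt{let}\ x=M\ \mathtt{in}\ M\mid\mathtt{letrec}\ f=\lambda x.M\ \mathtt{in}\ M\\
v ::={}& m\mid i\mid()\mid\langle v,v\rangle\\
E ::={}& \bullet\mid EM\mid mE\mid r:=E\mid E\oplus M\mid v\oplus E\mid\langle E,M\rangle\mid\langle v,E\rangle\mid\pi_jE\mid\mathtt{assert}(E)\\
&\mid\mathtt{if}\ E\ \mathtt{then}\ M\ \mathtt{else}\ M\mid\mathtt{let}\ x=E\ \mathtt{in}\ M\mid(\!|E|\!)
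\end{aligned}
$$

At run time, terms may also contain *boxes* $(\!|M|\!)$, which mark calls in progress. Typing is standard, with integers as truth values, and everything below is well typed. We write $M;M'$ for $\mathtt{let}\ \_=M\ \mathtt{in}\ M'$.

A *program configuration* $(M,R,S)$ consists of a closed term, a *repository* $R$ mapping method names to abstractions, and a *store* $S$ mapping references to values. The rules of Figure 1 apply inside any evaluation context $E$.

| Redex | Result | Condition or effect |
|---|---|---|
| $\mathtt{let}\ x=v\ \mathtt{in}\ M$ | $M\{v/x\}$ | |
| $\pi_j\langle v_1,v_2\rangle$ | $v_j$ | |
| $r:=v$ | $()$ | $S(r)$ becomes $v$ |
| $!r$ | $S(r)$ | |
| $\mathtt{if}\ i\ \mathtt{then}\ M_1\ \mathtt{else}\ M_0$ | $M_1$ if $i\ne0$, else $M_0$ | |
| $\mathtt{assert}(i)$ | $()$ | $i\neq0$ |
| $\lambda x.M$ | fresh $m$ | add $m\mapsto\lambda x.M$ to $R$ |
| $\mathtt{letrec}\ f=\lambda x.M\ \mathtt{in}\ M'$ | $M'\{m/f\}$, $m$ fresh | add $m\mapsto\lambda x.M\{m/f\}$ to $R$ |
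| $m\,v$ | $(\!\vert M\{v/x\}\vert\!)$ | $R(m)=\lambda x.M$ |
| $(\!\vert v\vert\!)$ | $v$ | |
| $i_1\oplus i_2$ | its value | |

*Figure 1. Reduction rules.*

We also count $\mathtt{assert}(0)$ and calls to undefined methods as redexes. Every closed term is then either a value or uniquely of the form $E[\Delta]$ with $\Delta$ a redex. A configuration is *failed* if its term is $E[\mathtt{assert}(0)]$, and it *fails* if it can reach a failed configuration.

A *library* $L$ declares some methods $\mathtt{abstract}$. It then defines methods $m=\lambda x.M$, some marked $\mathtt{public}$, and references $\mathtt{global}\ r:=i$ or $\mathtt{global}\ r:=\lambda x.M$. It mentions only the methods and references that it declares or defines. It *builds* to $(R,S,\mathcal P,\mathcal A)$, where $R$ and $S$ hold its definitions and $\mathcal P,\mathcal A$ are its public and abstract names. An abstraction that initialises a reference enters $R$ under a fresh name.

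A *client* $C$ is a library with a body $\mathtt{main}=M$ of type $\mathtt{unit}$, subject to the same scoping rule. It is *good* if it contains no assertion.

**Definition 1.** Let $L$ build to $(R,S,\mathcal P,\mathcal A)$, and let $C$ have body $M$ and build to $(R',S',\mathcal P',\mathcal A')$. They are *compatible* if $\mathcal P=\mathcal A'$, $\mathcal A=\mathcal P'$, $\mathrm{dom}\,R\cap\mathrm{dom}\,R'=\emptyset$ and $\mathrm{dom}\,S\cap\mathrm{dom}\,S'=\emptyset$. In that case $[\![L;C]\!]$ *fails* if $(M,R\uplus R',S\uplus S')$ fails.

### 2.2 Trace semantics

The library is the player P, and its environment is the Opponent O. Game configurations have the form $(\mathcal E,M,R,S,\mathcal P,\mathcal A)_p$ or $(\mathcal E,R,S,\mathcal P,\mathcal A)_o$. The stack $\mathcal E$ has an entry $m$ for each pending call by O and an entry $(a,E)$ for each pending call by P. A method name is *fresh* if it lies outside $\mathrm{dom}\,R\cup\mathcal A$.

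A P-configuration makes *internal* steps by reducing $(M,R,S)$. The other transitions are the four *moves* below, in which we show only the stack and the term.

$$
\begin{array}{llcll}
(\mathrm{PQ})&(\mathcal E,\ E[a\,v])_p&\xrightarrow{\mathtt{call}(a,v)}&((a,E)::\mathcal E)_o& a\in\mathcal A\\
(\mathrm{PA})&(m::\mathcal E,\ v)_p&\xrightarrow{\mathtt{ret}(m,v)}&(\mathcal E)_o\\
(\mathrm{OQ})&(\mathcal E)_o&\xrightarrow{\mathtt{call}(m,v)}&(m::\mathcal E,\ m\,v)_p& m\in\mathcal P\\
(\mathrm{OA})&((a,E)::\mathcal E)_o&\xrightarrow{\mathtt{ret}(a,v)}&(\mathcal E,\ E[v])_p
\end{array}
$$

Write $\mathrm{Meths}(v)$ for the set of method names in $v$. A P-move adds $\mathrm{Meths}(v)\cap\mathrm{dom}\,R$ to $\mathcal P$. An O-move adds $\mathrm{Meths}(v)\setminus\mathrm{dom}\,R$ to $\mathcal A$, and may carry any value $v$ of the right type such that

$$\mathrm{Meths}(v)\cap\mathrm{dom}\,R\subseteq\mathcal P.\tag{$*$}$$

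**Definition 2.** If $L$ builds to $(R,S,\mathcal P,\mathcal A)$, then $[\![L]\!]$ *fails* if $(\varepsilon,R,S,\mathcal P,\mathcal A)_o$ fails.

**Remark 3.** Our presentation differs from the printed rules of [5] in three ways.

1. Condition $(*)$ is not written there, but the theorem is false without it. In the library $bad=\lambda x.\mathtt{assert}(0);\ \mathtt{public}\ m=\lambda f.f()$, Opponent could call $m$ on $bad$, which no client can obtain.
2. We follow the prose and programs of [5] where its figures have slips. Thus $EM$ is an evaluation context, any term of product type can be projected, and the conditions $a\in\mathcal A$ and $m\in\mathcal P$ apply to calls only.
3. We omit the counters $k,l$ used there for bounded analysis. Without bounds they never block a transition. The only test is that $k>0$ when a box is removed, and $k$ always equals the number of boxes in the term and the stack.

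Call the last two rules of Figure 1 *idle*. Let $\overline M$ be obtained from $M$ by erasing all boxes and then replacing, from the leaves upwards, every subterm $i_1\oplus i_2$ by its value. Extend this operation componentwise to contexts and configurations, and write $\rho\simeq\rho'$ if $\overline\rho=\overline{\rho'}$. The following is proved in Appendix A.

**Lemma 4 (Idle steps).** *If $\rho\simeq\rho'$ are program configurations or game configurations, then $\rho$ fails iff $\rho'$ fails.*

## 3 Symbolic Semantics

Terms may now contain *symbolic integers* $\kappa$. Symbolic values are

$$\tilde v::=m\mid i\mid()\mid\kappa\mid\tilde v\oplus\tilde v\mid\langle\tilde v,\tilde v\rangle,$$

where the operands of $\oplus$ are not both integers. In a symbolic configuration, the store is replaced by a path condition $pc$ and a finite map $\sigma$ from references and symbolic integers to symbolic values. The *constraint* of the configuration is

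$$pc\wedge\bigwedge_{\kappa\in\mathrm{dom}\,\sigma}\kappa=\sigma(\kappa).$$

Evaluation contexts and transitions are those of Section 2, with symbolic values for values and $\sigma$ for $S$, subject to two changes. First, the rules of Figure 2 are added. Second, O plays only *fresh patterns*. These are values built by pairing from $()$ and from pairwise distinct fresh method names and symbolic integers, all of which are added to $\mathcal A$. A symbolic integer is fresh if it lies outside $\mathrm{dom}\,\sigma\cup\mathcal A$.

| Redex | Result | Effect |
|---|---|---|
| $\tilde v_1\oplus\tilde v_2$, not both integers | fresh $\kappa$ | add $\kappa\mapsto\tilde v_1\oplus\tilde v_2$ to $\sigma$ |
| $\mathtt{if}\ \kappa\ \mathtt{then}\ M_1\ \mathtt{else}\ M_0$ | $M_0$ | add $\kappa=0$ to $pc$ |
| $\mathtt{if}\ \kappa\ \mathtt{then}\ M_1\ \mathtt{else}\ M_0$ | $M_1$ | add $\kappa\ne0$ to $pc$ |
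| $\mathtt{assert}(\kappa)$ | $\mathtt{assert}(0)$ | add $\kappa=0$ to $pc$ |
| $\mathtt{assert}(\kappa)$ | $()$ | add $\kappa\ne0$ to $pc$ |

*Figure 2. Additional symbolic rules.*

**Definition 5.** If $L$ builds to $(R,S,\mathcal P,\mathcal A)$, its symbolic game starts from the O-configuration with these $R,\mathcal P,\mathcal A$, the empty stack, $\sigma=S$ and $pc=\top$. We say that $[\![L]\!]_s$ *fails* if this game reaches a failed configuration whose constraint is satisfiable.

In both games, the rules preserve typing and the following facts.

- $\mathcal P\subseteq\mathrm{dom}\,R$ and $\mathcal A\cap\mathrm{dom}\,R=\emptyset$.
- Every reference that occurs belongs to $L$. Every method name or symbolic integer that occurs lies in $\mathrm{dom}\,R$, $\mathcal A$ or $\mathrm{dom}\,\sigma$.
- The two kinds of stack entry alternate, and an entry $m$ is on top exactly in P-configurations.

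## 4 Soundness and Completeness

**Theorem 6.** *For every HOLi library $L$, with the semantics defined above, these conditions are equivalent:*

1. *$[\![L;C]\!]$ fails for some good client $C$ compatible with $L$;*
2. *$[\![L]\!]_s$ fails;*
3. *$[\![L]\!]$ fails.*

*When they hold, $C$ can be chosen without conditionals or arithmetic operations.*

*Proof.* Lemmas 7, 9 and 10 below give $1\Rightarrow2$, $2\Rightarrow3$ and $3\Rightarrow1$. Lemma 10 also gives the last claim. ∎

### 4.1 From clients to symbolic plays

**Lemma 7 (Tracking).** *If $C$ is good and compatible with $L$, and $[\![L;C]\!]$ fails, then $[\![L]\!]_s$ fails.*

*Proof.* Fix a run of the linked program that ends in a failed configuration. We construct a symbolic play that follows it. O will take its fresh method names from outside the finitely many names of the run. Hence any name that the run allocates is fresh for the game as well.

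**The invariant.** Let $\rho$ be a symbolic configuration with components $\mathcal E,R,\mathcal P,\mathcal A,\sigma,pc$. A *valuation* $\gamma$ is a type-preserving substitution that sends the symbolic integers of $\rho$ to integers, sends the methods in $\mathcal A$ to method names, and fixes everything else.

Given a repository $R'$, call a concrete term or context *client code* if it has no assertions, its references belong to $C$, and its methods lie in $\mathrm{dom}\,R'\cup\mathcal P$. This property persists as $R'$ and $\mathcal P$ grow.

We say that $\rho$ *tracks* a program configuration $c$ if there are $\gamma,R',S'$ such that:

- **(T1)** $\gamma$ satisfies the constraint of $\rho$. The repository of $c$ is $R\gamma\uplus R'$, and its store is $(\sigma{\restriction}\mathrm{Refs})\gamma\uplus S'$.
- **(T2)** The entries of $R'$ and $S'$ are client code, and so is $\gamma(a)$ for each method $a\in\mathcal A$.
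- **(T3)** The term of $c$ is $K[T]$, for an evaluation context $K$ and an *active term* $T$ as follows.
  - $K$ nests one evaluation context for each entry of $\mathcal E$, with the top entry innermost. An entry $(a,E)$ contributes $E\gamma$, and an entry $m$ contributes some client code $D$.
  - If $\rho$ is a P-configuration with term $N$, then $T=N\gamma$. If $\rho$ is an O-configuration, then $T$ is client code.

The initial symbolic configuration tracks the start of the run. Take $\gamma$ to be the identity, $K=\bullet$, and $T,R',S'$ to be the body, repository and store of $C$.

A valuation replaces atoms by atoms of the same type, so $N$ has the same shape as $N\gamma$. If $N\gamma$ is a value, then $N$ is a symbolic value. Otherwise the decomposition of $N\gamma$ into a context and a redex comes from a decomposition of $N$, which is the one we use below.

**Moves.** Suppose that $\rho$ tracks $c$. Each of the following moves leads to a configuration that tracks the *same* $c$, because it only shifts the boundary between $K$ and $T$.

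| Move | Played when | Change to $K$ | New active term |
|---|---|---|---|
| (PA) | P's turn, and $N\gamma$ is a value | remove the innermost $D$ | $D[N\gamma]$ |
| (PQ) | P's turn, and $N=E[a\,\tilde v]$ with $a\in\mathcal A$ | add $E\gamma$ | $(a\,\tilde v)\gamma$ |
| (OA) | O's turn, $T=v$, and $(a,E)$ is on top | remove the innermost $E\gamma$ | $(E\gamma)[v]$ |
| (OQ) | O's turn, and $T=D[m\,v]$ with $m\in\mathcal P$ | add $D$ | $m\,v$ |

After a P-move the active term must be client code. Each method in the value played is either in $\mathrm{dom}\,R$, and so is now public, or in $\mathcal A$, where (T2) applies. The head $\gamma(a)$ in (PQ) is also covered by (T2).

In an O-move, O plays a fresh pattern $\tilde v$ of the type of $v$. Its names are new and distinct, so we can extend $\gamma$ to make $\tilde v\gamma=v$. The new active term is then the image of the new game term, and (T2) persists because $v$ is client code.

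**Passing control.** Suppose that the term of $c$ is not a value, and let $\Delta$ be its redex. Play as follows.

1. While the active term is a value, play (PA) or (OA). The stack is nonempty, since the term of $c$ is not a value, and each move shortens it. When we stop, $\Delta$ is the redex of the active term.
2. If it is now P's turn and the redex of $N$ calls a method in $\mathcal A$, play (PQ).
3. If it is now O's turn and $\Delta$ calls a method in $\mathcal P$, play (OQ).

We reach a configuration $\rho$ that tracks $c$ and falls under one of two cases.

*Case O: it is O's turn, and $\Delta$ does not call a method in $\mathcal P$.* As $\Delta$ is client code, $c$ is not failed, so the run continues with a step $c\to c'$. This step consults and changes only $T$, $R'$ and $S'$. What it produces is assembled from client code, constants and at most one new method name, which we put in $R'$. So $\rho$ tracks $c'$.

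*Case P: it is P's turn, and the redex of $N$ does not call a method in $\mathcal A$.* If $c$ is failed, that redex is either $\mathtt{assert}(0)$ or $\mathtt{assert}(\kappa)$ with $\gamma(\kappa)=0$. In at most one step the game reaches a failed configuration whose constraint $\gamma$ satisfies.

Otherwise the run continues with $c\to c'$, and we match this by one internal step.

- For a conditional or assertion on $\kappa$, take the branch whose condition $\gamma$ satisfies.
- For an operation with a symbolic operand, name the result $\kappa$ and let $\gamma(\kappa)$ be the integer that the run computed.
- For any other redex, use the rule that the run used, allocating the same name if it allocated one. By (T1), the rule commutes with $\gamma$.

The resulting configuration tracks $c'$, with $K,R',S'$ unchanged.

By induction, the play tracks the run up to its last configuration. Passing control once more must lead to Case P, and so $[\![L]\!]_s$ fails. ∎

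**Example 8.** For the client `run(get())` of the Introduction, the construction gives the trace displayed there, with $\gamma(a)=chk$. Its last two moves are items 2 and 3 of passing control. The proof never has to ask who owns a method that the client passes.

### 4.2 From symbolic plays to concrete plays

**Lemma 9 (Instantiation).** *If $[\![L]\!]_s$ fails, then $[\![L]\!]$ fails.*

*Proof.* Take a failing symbolic play and an assignment $\gamma$ of integers to all symbolic integers that satisfies its last constraint. Constraints only gain conjuncts, so $\gamma$ satisfies the earlier ones too.

Define the *instance* of a configuration as follows. Drop $pc$, restrict $\sigma$ to references and $\mathcal A$ to methods, apply $\gamma$, and then apply $M\mapsto\overline M$. This turns symbolic values into values and symbolic evaluation contexts into evaluation contexts, so the instance is a concrete configuration.

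Consider a transition $\rho\to\rho'$ of the play.

- Suppose it is idle, names the result of an operation, or rewrites $\mathtt{assert}(\kappa)$ to $\mathtt{assert}(0)$. Then $\rho$ and $\rho'$ have the same instance, because $\gamma$ satisfies the constraint of $\rho'$.
- Otherwise the corresponding concrete rule applies to the instance of $\rho$. A test takes the same branch because $\gamma$ satisfies the new path condition. An O-move meets $(*)$ because its method names are fresh. The result is $\simeq$-related to the instance of $\rho'$.

The last instance is failed. Going backwards with Lemma 4, every instance fails. The first is $\simeq$-related to the initial concrete configuration, which therefore fails. ∎

### 4.3 From concrete plays to clients

**Lemma 10 (Scripting).** *If $[\![L]\!]$ fails, then $[\![L;C]\!]$ fails for some compatible good client $C$ without conditionals or arithmetic operations.*

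*Proof.* Fix a failing play. Let $X$ be the set of its method names and $\mathcal A^*$ its final set of abstract names. Let $\rho_j=(\mathcal E_j,R_j,S_j,\mathcal P_j,\mathcal A_j)_o$, for $1\le j\le n$, be its O-configurations in order.

*Round $j$* begins with O's move from $\rho_j$ and continues with internal steps. It ends with a P-move to $\rho_{j+1}$ if $j<n$, and in a failed configuration if $j=n$.

**The client.** For each function type, choose one reference of that type not belonging to $L$. We write $r$ for all of them, as typing will determine which is meant. Whenever the client receives a value, it will apply $!r$ to it. Accordingly, give each $a\in\mathcal A^*$ the *stub* definition $a=\lambda x.(!r)\,x$, and turn stacks into evaluation contexts by

$$\lfloor\varepsilon\rfloor=\bullet,\qquad\lfloor(a,E)::\mathcal E\rfloor=\lfloor\mathcal E\rfloor[E],\qquad\lfloor m::\mathcal E\rfloor=\lfloor\mathcal E\rfloor[\mathtt{let}\ y=\bullet\ \mathtt{in}\ (!r)\,y].$$

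The hole of $\lfloor\mathcal E\rfloor$ has the result type of the method on top of $\mathcal E$, or $\mathtt{unit}$ if $\mathcal E$ is empty. Put

$$U_j=\begin{cases}\mathtt{let}\ y=m\,v\ \mathtt{in}\ (!r)\,y&\text{if round $j$ begins with }\mathtt{call}(m,v),\\ v&\text{if round $j$ begins with }\mathtt{ret}(a,v).\end{cases}$$

If $\mathcal E$ and $N$ are the stack and term just after that move, then in both cases

$$\lfloor\mathcal E_j\rfloor[U_j]=\lfloor\mathcal E\rfloor[N].\tag{1}$$

We define *scripts* $T_j$ backwards, starting from $T_n=U_n$. For $j<n$, let $w$ be the value in the P-move that ends round $j$. The names $m_1,\dots,m_q$ in $\mathcal P_{j+1}\setminus\mathcal P_j$ all occur in $w$. Choose for each $m_i$ a possibly empty sequence of projections $p_i$ that extracts it from $w$. With new variables $x,x_1,\dots,x_q$, put

$$
\begin{aligned}
H_j&=\lambda x.\ \mathtt{let}\ x_1=p_1x\ \mathtt{in}\ \cdots\ \mathtt{let}\ x_q=p_qx\ \mathtt{in}\ T_{j+1}\{x_1/m_1,\dots,x_q/m_q\},\\
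T_j&=(r:=H_j);\ U_j.
\end{aligned}
$$

By $(*)$ and downward induction, $T_j$ is a closed term that fits the hole of $\lfloor\mathcal E_j\rfloor$ and mentions only methods in $\mathcal P_j\cup\mathcal A^*$.

The client $C$ consists of:

- abstract declarations for $\mathcal P_1$;
- the stubs, with those in $\mathcal A_1$ marked public;
- $\mathtt{global}\ r:=\lambda x.(!r)\,x$ for each of the finitely many references $r$ used in the stubs and in $T_1$;
- $\mathtt{main}=T_1$.

It is good, is compatible with $L$, and has no conditionals or arithmetic operations.

**The run.** We claim that

$$(\lfloor\mathcal E_j\rfloor[T_j],\ R_j\uplus R',\ S_j\uplus S')$$

fails whenever $S'$ is a store for the references of $C$, and $R'$ consists of the stubs and of methods named outside $X$. The case $j=1$ proves the lemma, since the linked program builds to a configuration of this form. We argue by downward induction on $j$.

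If $j<n$, the script first allocates $H_j$ under a fresh name $h\notin X$ and stores $h$ in $r$. So for every $j$ we reach the term (1).

The internal steps of round $j$ can now be taken inside the context $\lfloor\mathcal E\rfloor$. They do not touch the client's references. They can allocate the same names as in the play, because those names lie in $X\setminus\mathcal A^*$. If $j=n$, they end in a failed configuration.

If $j<n$, they end with the library's repository and store equal to $R_{j+1}$ and $S_{j+1}$. According to whether P then calls or returns, the term is

$$\lfloor\mathcal E_{j+1}\rfloor[a\,w]\qquad\text{or}\qquad\lfloor\mathcal E_{j+1}\rfloor[\mathtt{let}\ y=w\ \mathtt{in}\ (!r)\,y].$$

Up to boxes, both reduce to $\lfloor\mathcal E_{j+1}\rfloor[(!r)\,w]$. This $r$ has the type of $H_j$, so it is the reference holding $h$. Again up to boxes,

$$\lfloor\mathcal E_{j+1}\rfloor[(!r)\,w]\ \to\ \lfloor\mathcal E_{j+1}\rfloor[h\,w]\ \to^*\ \lfloor\mathcal E_{j+1}\rfloor[T_{j+1}].$$

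The induction hypothesis and Lemma 4 complete the proof. ∎

**Example 11.** The trace in the Introduction has three rounds. Take $r$ of type $\mathtt{unit}\to\mathtt{unit}$ and $r'$ of type $(\mathtt{unit}\to\mathtt{unit})\to\mathtt{unit}$. Omitting declarations, the client is

```
a    = λx. (!r) x;
main = r' := (λx. let x1 = x in
                  r := (λ_. let y = x1() in (!r) y);
                  let y = run a in (!r) y);
       let y = get() in (!r') y
```

The disclosed closure $chk$ remains available to the third round through the variable `x1`.

## 5 Related Work

The language, both games and the equivalences in Theorem 6 are due to Lin and Tzevelekos [5]. Their compositionality argument follows Murawski and Tzevelekos [6], and the recent treatment of smart contracts by Koutavas, Lin and Tzevelekos [3] also goes through library–client compositionality. That route yields statements about composing traces, which ours does not.

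Lemma 7 reuses three ideas from [5]. The alternating context $K$ has the shape of their internal composition of stacks. The valuation $\gamma$ merges their model for symbolic integers with their dictionary of "phantom" names. Forwarding a call on a fresh name to a library method is the idea behind their O-refreshing lemma. Our observation is that one invariant, preserved in one direction, can replace the separate arguments in which these ideas appear.

Relating a complete program directly to a symbolic one with unknown parts is also the method of Nguyễn, Gilray, Tobin-Hochstadt and Van Horn [7]. They track the functions that escape to unknown code and prove an over-approximating contract verifier sound. Nguyễn and Van Horn [8] construct relatively complete counterexamples for higher-order functional programs.

In operational game semantics, composing two players requires an argument that they cannot exchange moves forever without computing. Borthelle, Hirschowitz, Jaber and Zakowski [1] treat this problem abstractly. Its counterpart here is the procedure for passing control in Lemma 7.

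Lemma 10 uses stubs that jump through references, overwritten as the play advances, and an induction along the play. We take this technique from definability arguments for higher-order store; see Laird [4] and Jaber and Murawski [2]. Since we need to reproduce only one run against a known library, no checks on the library's moves are necessary. Nesting the scripts also removes the table of disclosed names kept by the client of [5].

## 6 Future Directions

The invariant of Lemma 7 relies on the library and the client having disjoint stores. To handle references passed as values, as sketched in [5], it would need a shared part of the store. The scripts of Lemma 10 rely on higher-order references, so weaker client languages call for another construction. We have not pursued either extension.

## A Idle Steps

*Proof of Lemma 4.* An idle step shrinks the term and stays within a $\simeq$-class. So every configuration reduces, within its class, to one with no idle step.

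A term with no idle step is either a value, which equals its normal form, or $E[\Delta]$ with $\Delta$ not idle. In the second case its normal form is $\overline E[\overline\Delta]$. Here $\overline E$ is an evaluation context, and $\overline\Delta$ is a redex of the same kind as $\Delta$ with the same value operands.

Now take two $\simeq$-related configurations with no idle steps. By uniqueness of decomposition, they are either both failed or both not failed. For the same reason, each transition of one is matched in the other by the same rule, with the same label and fresh names; for O-configurations this is immediate. The targets are again related, because $\simeq$ is preserved by substituting values and by filling contexts.

Suppose that $\rho\simeq\rho'$ and $\rho$ fails. We use induction on the length of a failing run from $\rho$. If its first step is idle, apply the induction hypothesis to the target of that step. Otherwise $\rho$ has no idle step, and we take all the idle steps available from $\rho'$. If the run is empty, the result is failed. If not, match its first transition as above and apply the induction hypothesis. ∎
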